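# Epistemic irrelevance in credal nets: the case of arbitrary state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study credal nets under epistemic irrelevance whose variables may take infinitely many values, using Walley's notion of coherence. Call a node *critical* if its state space is infinite and so is that of some other node that is neither its ancestor nor its descendant. We show that if each local model at a critical node is dominated by at least one discrete probability, then an explicit recursion produces the most conservative coherent family of global models. The graph can be any finite directed acyclic graph, and no positivity or measurability is assumed. The critical nodes are exactly those at which the condition cannot be omitted. On trees, the recursion is that of De Cooman, Hermans, Antonucci and Zaffalon. We extend their message-passing formula and their result on coherent updating, and show by examples where such extensions must stop.

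## 1. Introduction

A credal net [2] assembles a joint imprecise-probability model from local models attached to the nodes of a graph. When the graph expresses *epistemic irrelevance*, the first task is to show that the local models and the irrelevance assessments are consistent, and to find the most conservative global model that respects them.

De Cooman, Hermans, Antonucci and Zaffalon [7, Theorem 5] did this for imprecise Markov trees. They proved that alternating the independent natural extension with the marginal extension, from the leaves to the root, gives the smallest family of global models that is coherent in Walley's sense [15]. They also proved that updating by regular extension is coherent with this family. They assumed a finite tree, positive local upper probabilities and finite state spaces.

De Bock and De Cooman [5] later constructed the most conservative model for every finite directed acyclic graph, without positivity; see [3] for the resulting theory. That theory still assumes finite state spaces, so it excludes counts and real-valued measurements.

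There is a real obstacle here. Miranda and Zaffalon [12] showed that two marginals on infinite spaces may have no independent product, although one exists when either space is finite. A root with two children can therefore already be inconsistent. De Bock [4] restored existence for two variables by passing to Williams's weaker notion of coherence, which gives up conglomerability. Under Walley's notion, arbitrary spaces can be handled when the irrelevance assessments follow a single linear order [1, 8]. This does not cover the mutual irrelevance of different branches of a graph.

Can the construction in [7] be carried out on arbitrary state spaces without weakening coherence? We show that it can under a mild condition on some of the local models, and we determine exactly which nodes need that condition.

In Section 2 we describe the nets, and in Section 3 two properties of local models. Section 4 contains the construction and our main result, Theorem 1. In Section 5 we show that its hypothesis is needed at every node where we impose it. Section 6 deals with updating in trees. The examples in Section 7 show, among other things, that the graph must remain finite, and that the updating statement in [7] can fail when a single variable is countably infinite.

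We assume some familiarity with coherent lower previsions [15]. The proofs of the numbered results are in the Appendix.

## 2. Credal nets with arbitrary state spaces

### 2.1. Basic notions and notation

Let $T$ be the set of nodes of a finite directed acyclic graph. We write $s\sqsubseteq t$ if there is a directed path, possibly of length zero, from $s$ to $t$. Two nodes are *incomparable* if neither precedes the other. The children of $s$ form the set $C(s)$, and its strict ancestors the set $\operatorname{an}(s)$. A set is *ancestral* if it contains the ancestors of its members.

For $K\subseteq T$, let $m(K)$ be the set of nodes outside $K$ that have a child in $K$, and let
$$
{\downarrow}K:=\{t: s\sqsubseteq t\text{ for some }s\in K\},\qquad n(K):=T\setminus{\downarrow}K .
$$
We omit braces around singletons in this notation. We call $K$ *convex* (*closed* in [5]) if $s,t\in K$ and $s\sqsubseteq u\sqsubseteq t$ imply $u\in K$. Then $m(K)\subseteq n(K)$, and both $n(K)$ and $K\cup n(K)$ are ancestral. For convex sets $L\subseteq K$,
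$$
n(K)\subseteq n(L)\quad\text{and}\quad m(L)\subseteq m(K)\cup\bigl(K\cap n(L)\bigr).\tag{1}
$$

Each node $s$ carries a variable $X_s$ with values in an *arbitrary* non-empty set $\mathcal X_s$. We let $\mathcal X_K:=\times_{s\in K}\mathcal X_s$, and denote by $\mathcal L(\mathcal X_K)$ the space of all bounded real maps (gambles) on it, with supremum norm $\|\cdot\|$. Gambles are identified with their cylindrical extensions. For $z\in\mathcal X_I$, the indicator of $\{X_I=z\}$ is denoted by $\mathbb I_z$.

A *separately coherent* conditional lower prevision $\underline V(\cdot|X_I)$ for $X_O$ consists of a coherent lower prevision $\underline V(\cdot|z)$ on $\mathcal L(\mathcal X_O)$ for each $z\in\mathcal X_I$. It acts on $\mathcal L(\mathcal X_{O\cup I})$ by $\underline V(f|z):=\underline V(f(\cdot,z)|z)$. The *cells* of $f$ are the events $\{X_I=z\}$ on which $f$ does not vanish identically. An upper bar denotes the conjugate upper prevision.

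**Definition 1** ([15, Section 7.1.4(b)]). Separately coherent models $\underline V_j(\cdot|X_{I_j})$, $j=1,\dots,r$, are *jointly coherent* if the following holds. For all gambles $f_j$ in their respective domains, every index $k$, every $f_0$ in the domain of $\underline V_k$ and every event $B=\{X_{I_k}=z\}$, the gamble
$$
F:=\sum_{j=1}^r\bigl[f_j-\underline V_j(f_j|X_{I_j})\bigr]-\mathbb I_B\bigl[f_0-\underline V_k(f_0|z)\bigr]\tag{2}
$$
has a non-negative supremum on $B$ or on some cell of one of $f_1,\dots,f_r$.

We shall often use the following consequence of joint coherence.

**(C)** If $\underline V_j(f_j|X_{I_j})\ge0$ for all $j$, all cells of the $f_j$ lie in $B$, and $\sum_jf_j\le\mathbb I_B[f_0-\mu]$, then $\underline V_k(f_0|z)\ge\mu$.

Indeed, in that case $F\le\mathbb I_B[\underline V_k(f_0|z)-\mu]$.

### 2.2. Local and global uncertainty models

Every node $s$ has a separately coherent *local model* $\underline Q_s(\cdot|X_{m(s)})$ for $X_s$.

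A *system* $\mathcal K$ is a collection of convex sets that is closed under intersection and contains $\emptyset$, $T$ and all singletons. Its non-empty members are called *blocks*. A *family of global models* consists of a separately coherent $\underline V_K(\cdot|X_{m(K)})$ for $X_K$, for each block $K$.

One system consists of all convex sets. In a tree with root $\square$ there is also the *tree system*. Its blocks are $T$, the singletons, and the sets ${\downarrow}S$ with $\emptyset\ne S\subseteq C(s)$ for some node $s$.

### 2.3. The interpretation of the graph

For each block $K$, we take $X_{n(K)\setminus m(K)}$ to be epistemically irrelevant to $X_K$, conditional on $X_{m(K)}$. A family of global models then yields further models $\underline V_K(\cdot|X_I)$, for $m(K)\subseteq I\subseteq n(K)$, through
$$
\underline V_K(f|z):=\underline V_K\bigl(f(\cdot,z)\,\big|\,z_{m(K)}\bigr),\qquad f\in\mathcal L(\mathcal X_{K\cup I}),\ z\in\mathcal X_I.\tag{3}
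$$
For the tree system, this is the Markov condition CI of [7].

## 3. Lower previsions and discrete probabilities

A *mass function* on a set $\mathcal X$ is a map $p\ge0$ with $\sum_xp(x)=1$. We write $p(f):=\sum_xp(x)f(x)$, and say that $p$ *dominates* $\underline Q$ if $p(f)\ge\underline Q(f)$ for all gambles $f$.

**Definition 2.** A coherent lower prevision is *anchored* if some mass function dominates it. It is *discretely generated* if it is the lower envelope of a set of mass functions. A local model has one of these properties if it does for every value of the parent variables.

Discretely generated models are anchored. They include all models on finite spaces, all vacuous models, and lower envelopes of Poisson or geometric distributions. Anchoring asks much less, since it concerns only one member of the credal set.

We need a simple approximation property.

**(D)** Given a linear prevision $P$, gambles $g_1,\dots,g_k$ and $\eta>0$, there is a finitely supported mass function $p$ with $|p(g_i)-P(g_i)|\le\eta$ for all $i$.

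To obtain $p$, partition $\mathcal X$ into finitely many sets on which each $g_i$ varies by at most $\eta$, and move the probability of each set to one of its points.

This also gives examples on uncountable spaces. Consider the natural extension of finitely many assessments $P(g_i)\ge c_i$, such as bounds on quantiles or on moments of a bounded variable. If some linear prevision $P_0$ satisfies them all strictly, this model is discretely generated. For we can mix any member of its credal set with a small multiple of $P_0$, and then apply (D) to the $g_i$ and the gamble of interest.

## 4. Constructing the most conservative family

Fix a system $\mathcal K$. We define models $\underline P_K(\cdot|X_{m(K)})$ by recursion on the size of the block $K$, starting from $\underline P_{\{s\}}:=\underline Q_s$.

Once $\underline P_L$ is available, we call a gamble $h$ *$L$-acceptable* if it depends only on $X_{L\cup n(L)}$ and
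$$
\underline P_L\bigl(h(\cdot,z)\,\big|\,z_{m(L)}\bigr)\ge0\quad\text{for all }z\in\mathcal X_{n(L)}.\tag{4}
$$
For a block $K$ with at least two nodes, $x\in\mathcal X_{m(K)}$ and $f\in\mathcal L(\mathcal X_K)$, let
$$
\underline P_K(f|x):=\sup\Bigl\{\mu:\ f-\mu\ge\sum_{L\subsetneq K}g_L,\ \ g_L\in\mathcal L(\mathcal X_K),\ \ \mathbb I_xg_L\text{ is $L$-acceptable}\Bigr\},\tag{5}
$$
where $L$ runs over blocks. The joint model is $\underline P:=\underline P_T$.

Following [7], we ask three things of a family of global models.

- **T1.** $\underline V_{\{s\}}=\underline Q_s$ for every node $s$.
- **T2.** The models in the family are jointly coherent.
- **T3.** They are jointly coherent together with all the models defined by (3).

In [7], T1 says that $\underline Q_s$ is a restriction of $\underline V_{{\downarrow}s}$. For the tree system the two formulations are equivalent: (C) forces this restriction property, and adding restrictions of its members to a coherent collection preserves coherence.

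Call a node *critical* if its state space is infinite and it is incomparable with another node whose state space is infinite.

**Theorem 1.** *Consider any finite directed acyclic graph, any state spaces and any system $\mathcal K$. Suppose that the local models at the critical nodes are anchored. Then the models $\underline P_K(\cdot|X_{m(K)})$ are separately coherent, and they form the point-wise smallest family that satisfies T1–T3.*

The local models at the other nodes are unrestricted. There are no critical nodes in a net with finite state spaces, in a chain, or in a pair of variables of which one is finite. So the theorem includes these known cases of existence. Nor are there critical nodes in a hidden Markov model with arbitrary hidden states and finitely many output symbols. Since T3 covers all conditioning events, including those of upper probability zero, so does the theorem.

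Next we relate (5) to the recursion in [7]. An *independent product* of finitely many marginals [7, 10] is a coherent lower prevision $\underline W$ that has these marginals and is jointly coherent with all the models $\underline W(f|z):=\underline W(f(\cdot,z))$ for one group of the variables given a disjoint group. The smallest independent product, if there is one, is the *independent natural extension*, denoted by $\otimes$.

**Proposition 2.** *Under the hypothesis of Theorem 1, consider a tree with the tree system. For every non-terminal node $s$, every non-empty $S\subseteq C(s)$ and every $x_s\in\mathcal X_s$,*
$$
\underline P_{{\downarrow}S}(\cdot|x_s)=\bigotimes_{c\in S}\underline P_{{\downarrow}c}(\cdot|x_s)
\quad\text{and}\quad
\underline P_{{\downarrow}s}(\cdot|X_{m(s)})=\underline Q_s\bigl(\underline P_{{\downarrow}C(s)}(\cdot|X_s)\,\big|\,X_{m(s)}\bigr).
$$
*In particular, any finite number of anchored marginals, on arbitrary spaces, have an independent natural extension.*

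## 5. Why anchoring is needed

No critical node can be exempted from the hypothesis, whatever the graph.

**Theorem 3.** *Fix the graph, the state spaces, a system and a set $U\subseteq T$. The following are equivalent:*

1. *every choice of local models that are anchored at the nodes in $U$ admits a family satisfying T1–T3;*
2. *$U$ contains all critical nodes.*

*In particular, T1–T3 can be met for all local models if and only if the nodes with infinite state spaces are totally ordered by $\sqsubseteq$.*

We can also ask whether a weaker condition could replace anchoring. Within the class of 2-monotone models, which contains all linear previsions and their linear-vacuous mixtures, it cannot.

**Proposition 4.** *Let $\underline Q$ be the natural extension of a coherent 2-monotone lower probability on all subsets of $\mathcal X$. The following are equivalent:*

1. *$\underline Q$ is anchored;*
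2. *$\underline Q$ has an independent product with every anchored lower prevision;*
3. *$\sup\{\overline Q(A):A\subseteq\mathcal X\text{ finite}\}=1$.*

## 6. Updating an imprecise Markov tree

In this section the graph is a tree, equipped with the tree system. For disjoint $O,E\subseteq T$ and $x_E\in\mathcal X_E$ with $\overline P(\{x_E\})>0$, *regular extension* is defined by
$$
\underline R_O(g|x_E):=\max\{\mu:\underline P(\mathbb I_{x_E}[g-\mu])\ge0\},\qquad g\in\mathcal L(\mathcal X_O).
$$
It makes no assessment when $\overline P(\{x_E\})=0$. When we apply Definition 1 to it, we therefore use only events $B$ and cells of positive upper probability. Under the assumptions of [7], this excludes nothing.

Fix a target node $t$ and a gamble $\phi=\prod_{s\in T}g_s$, where $g_s\in\mathcal L(\mathcal X_s)$ and $g_s\ge0$ for $s\ne t$. The gamble $\mathbb I_{x_E}[g-\mu]$ has this form when $O=\{t\}$. We recall the messages of [7, Section 6]. For $s\not\sqsubseteq t$,
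$$
\underline\pi_s:=\underline Q_s\Bigl(g_s\prod_{c\in C(s)}\underline\pi_c\,\Big|\,X_{m(s)}\Bigr),\qquad
\overline\pi_s:=\overline Q_s\Bigl(g_s\prod_{c\in C(s)}\overline\pi_c\,\Big|\,X_{m(s)}\Bigr).
$$
For $s\sqsubseteq t$, let $C'(s):=\{c\in C(s):c\not\sqsubseteq t\}$ and
$$
\psi_s:=\max\{\alpha_s,0\}\prod_{c\in C'(s)}\underline\pi_c+\min\{\alpha_s,0\}\prod_{c\in C'(s)}\overline\pi_c,\qquad
\pi_s:=\underline Q_s(\psi_s|X_{m(s)}).
$$
Here $\alpha_t:=g_t$, and for $s\ne t$, $\alpha_s:=g_s\pi_{s'}$, where $s'$ is the child of $s$ that precedes $t$.

**Theorem 5.** *Suppose that the local models at the critical nodes are discretely generated.*

*(a) For every $\phi$ as above, $\underline P(\phi)=\pi_\square$.*

*(b) Consider finitely many regular extensions $\underline R_{O_k}(\cdot|X_{E_k})$. Suppose, for each $k$, either that $\mathcal X_{E_k}$ is finite, or that $O_k$ is a single node and all local models are discretely generated. Then these regular extensions and all the models $\underline P_K(\cdot|X_I)$ in (3) are jointly coherent.*

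Evaluating $\underline P(\phi)$ thus takes at most two applications of each local model, although messages are now gambles on possibly infinite spaces. Theorem 1, Proposition 2 and Theorem 5(b) together contain all of [7, Theorem 5].

## 7. Three examples

In each example the root has a single state.

### 7.1. Anchoring does not suffice for message passing

Give the root two leaves, each with state space $\{0,1,2,\dots\}$ and the anchored model $\underline Q(g)=\min\{g(0),\liminf_ng(n)\}$. For $\phi=-\mathbb I_{\{X_1\ne0\}}\mathbb I_{\{X_2\ne0\}}$, the messages give $\pi_\square=-1$. But $\phi$ is the sum of the $\{1\}$-acceptable gamble $-\mathbb I_{\{1\le X_1\le X_2\}}$ and the $\{2\}$-acceptable gamble $-\mathbb I_{\{1\le X_2<X_1\}}$. Hence $\underline P(\phi)=0$.

### 7.2. Regular extension can be incoherent

Consider the tree with edges $\square\to1\to2$ and $\square\to3$. Let $X_1$ be vacuous on $\{1,2,\dots\}$, and let $\mathcal X_2=\mathcal X_3=\mathbb Z/4\mathbb Z$. With $\delta_k$ the unit mass at $k$, put
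$$
a^n_k:=\Bigl(\frac12-\frac1{4n}\Bigr)\delta_k+\Bigl(\frac12+\frac1{4n}\Bigr)\delta_{k+1},\qquad b_k:=\frac12\delta_k+\frac12\delta_{k+1}.
$$
Let $\underline Q_2(\cdot|n):=\min_ka^n_k$ and $\underline Q_3:=\min_kb_k$. All local models are discretely generated and give every state positive upper probability.

By Proposition 2 and Eq. (7) in its proof, $\underline P(f)$ is the supremum of the $\mu$ for which $f-\mu\ge h+h'$, where the gambles $h,h'$ satisfy
$$
a^n_k(h(n,\cdot,y))\ge0\quad\text{and}\quad b_k(h'(n,x,\cdot))\ge0\quad\text{for all }n,k,x,y.
$$
Let $D:=\{X_2\in\{X_3,X_3+1\}\}$, and let $p_n$ be uniform on $D\cap\{X_1=n\}$. Under $p_n$, each of $X_2,X_3$ has one of the distributions $b_k$ given the other. So $p_n(h')\ge0$ and $p_n(h)\ge-\|h\|/(2n)$. Letting $n\to\infty$ shows that $\underline P(-\mathbb I_D)=-1$.

Now fix $n$, and take
$$
h':=\frac n4(-1)^{X_2+X_3}\,\mathbb I_{\{X_1=n\}},\qquad h:=\mathbb I_{\{X_1=n\}}\Bigl[\frac78-\mathbb I_D\Bigr]-h'.
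$$
Then $b_k(h'(n,x,\cdot))=0$ and
$$
a^n_k(h(n,\cdot,y))=\frac78+\frac{(-1)^{k+y}}8-a^n_k(\{y,y+1\})\ge0,
$$
because $a^n_k(\{y,y+1\})\le3/4$ when $k+y$ is odd. Hence $\underline R_{\{2,3\}}(-\mathbb I_D|X_1=n)\ge-7/8$ for every $n$. Coherence with $\underline P$ would give $\underline P(-\mathbb I_D)\ge-7/8$ by (C), which is false. So the single target node in Theorem 5(b) cannot be replaced by two.

### 7.3. Infinite trees

Give the root countably many leaves, each a fair coin, and split them into two infinite sets $S_1,S_2$. Suppose that a family defined on all gambles satisfies T1–T3 for the tree system, in the sense that every finite subcollection is coherent.

If $\sigma$ flips one coin in $S_i$, then $g-g\circ\sigma$ has prevision zero given all other coins. So (C) gives $\underline V_{S_i}(g-g\circ\sigma)\ge0$ for every $g\in\mathcal L(\mathcal X_{S_i})$. By telescoping, this extends to all $\sigma$ in the countable group of finite flips.

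This group acts freely. As in Vitali's construction, choosing one point in each orbit partitions $\mathcal X_{S_i}$ into translates $D_1,D_2,\dots$ of one set. Summing $\underline V_{S_i}(\mathbb I_{D_l}-\mathbb I_{D_k})\ge0$ over $l\le N$ gives $\overline V_{S_i}(D_k)\le1/N$. So every $D_k$ has upper probability zero.

Let $\nu_i$ be the index of the translate containing $X_{S_i}$. The gambles $-\mathbb I_{\{\nu_1\le\nu_2\}}$ and $-\mathbb I_{\{\nu_2<\nu_1\}}$ have lower prevision zero given $X_{S_2}$ and $X_{S_1}$, respectively. Their sum is $-1$, contradicting (C). So Theorem 1 fails for infinite trees, even with binary variables and precise, positive local models.

## 8. Conclusions

The recursive construction of the most conservative coherent model needs neither finite state spaces, nor positivity, nor a tree. One dominating mass function for each local model at each critical node is enough, and no critical node can be exempted.

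Two questions remain. Outside the 2-monotone class, we do not know the weakest condition that can replace anchoring. Also, a model that gives all finite sets upper probability zero, such as a precise density, is allowed only at non-critical nodes. Lemma 9 below shows that this is unavoidable when all gambles and all anchored models are admitted. It would be useful to know what form the recursion takes on smaller domains of gambles.

## Appendix A. Proofs of the results

We refute a supposed incoherence by building a precise net adapted to the gambles involved. For finite spaces this idea appears in [5, 9], where strictly positive mass functions are available. Here we deal with zero probabilities through minimal interventions, in the sense of Pearl [13].

### A.1. Acceptable gambles

We let $\underline P_\emptyset$ be the identity on $\mathbb R$, so that $\emptyset$-acceptable means non-negative. The $L$-acceptable gambles form a convex cone, which is closed under multiplication by non-negative gambles on $\mathcal X_{n(L)}$. By (5), $\underline P_K(\cdot|x)$ is super-additive, positively homogeneous and at least the infimum of its argument. It is therefore coherent as soon as it is at most the supremum of its argument.

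**Lemma 6.** *Let $N\subseteq M$ belong to $\mathcal K$, and let $m(M)\subseteq I\subseteq n(M)$, $z\in\mathcal X_I$ and $g\in\mathcal L(\mathcal X_M)$. If $\mathbb I_zg$ is $N$-acceptable, then $\underline P_M(g|z_{m(M)})\ge0$.*

*Proof.* This is immediate if $N=\emptyset$ or $N=M$. Otherwise, (1) shows that the variables in $I\setminus m(M)$ affect neither $g$ nor the model $\underline P_N$. So $\mathbb I_{z_{m(M)}}g$ is also $N$-acceptable. Take $g_N=g$ and all other terms zero in (5). ∎

For a block $L$, call an $L$-acceptable gamble $h$ *strictly* $L$-acceptable if the inequality in (4) is strict whenever $h(\cdot,z)\ne0$. We attach to such an $h$ a set of *bets*. These are triples $(s,z,g)$ with $s\in L$, $z\in\mathcal X_{n(s)}$, $g\in\mathcal L(\mathcal X_s)$ and $\underline Q_s(g|z_{m(s)})>0$.

If $L=\{s\}$, the bets are the triples $(s,z,h(\cdot,z))$ with $h(\cdot,z)\ne0$.

If $|L|\ge2$, consider any $z\in\mathcal X_{n(L)}$ with $h(\cdot,z)\ne0$. Choose a decomposition of $h(\cdot,z)$ as in (5) with $\mu>0$, divide $\mu$ equally among its terms, and multiply by $\mathbb I_z$. This gives
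$$
\mathbb I_zh\ge\sum_{N\subsetneq L}h^z_N,\tag{6}
$$
where $h_N^z$ is strictly $N$-acceptable and is the product of $\mathbb I_z$ with a gamble on $\mathcal X_L$. We fix these choices. The bets of $h$ are those of all the $h_N^z$.

By induction on $|L|$, every bet $(s,z',g)$ of $h$ satisfies $h(\cdot,z'_{n(L)})\ne0$, and *for fixed $(s,z')$ there are only finitely many bets*. Indeed, the first property for $h^z_N$ shows that its bets have $z'_{n(L)}=z$. This gives the first property for $h$. It also shows that at most one $z$ contributes bets with a given $(s,z')$, which gives the second.

A *selection* $\kappa$ assigns a mass function $\kappa_s(\cdot|a)$ on $\mathcal X_s$ to each node $s$ and each $a\in\mathcal X_{\operatorname{an}(s)}$. It *suits* $h$ if $\kappa_s(g|z_{\operatorname{an}(s)})\ge0$ for every bet $(s,z,g)$ of $h$.

**Lemma 7.** *If the local models at critical nodes are anchored, then any finitely many strictly acceptable gambles are suited by a common selection. If these models are discretely generated, then for any $\eta>0$ and any gambles $\gamma_{s,a}\in\mathcal L(\mathcal X_s)$ we can also arrange that*
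$$
\bigl|\kappa_s(\gamma_{s,a}|a)-\underline Q_s(\gamma_{s,a}|a_{m(s)})\bigr|\le\eta\quad\text{for all $s$ and $a$.}
$$

*Proof.* Fix $s$ and $a$. If $s$ is critical or $\mathcal X_s$ is finite, take a mass function that dominates $\underline Q_s(\cdot|a_{m(s)})$. For the second statement, choose it to be within $\eta$ on $\gamma_{s,a}$.

Otherwise, all nodes incomparable with $s$ have finite state spaces. Only finitely many $z\in\mathcal X_{n(s)}$ then extend $a$, so only finitely many bets constrain $\kappa_s(\cdot|a)$. Take a linear prevision that dominates $\underline Q_s(\cdot|a_{m(s)})$ and, for the second statement, agrees with it on $\gamma_{s,a}$. It is strictly positive on the gambles in these bets. Now apply (D). ∎

### A.2. Projecting onto a block

Fix a selection $\kappa$, a set $K\in\mathcal K$, a value $x\in\mathcal X_{m(K)}$, a set $J\subseteq n(K)$ and a value $y\in\mathcal X_J$. Say that $s\in K$ is *active* at $w\in\mathcal X_T$ if $w$ agrees with $x$ on $\operatorname{an}(s)\cap m(K)$. For $v\in\mathcal X_K$, let
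$$
\kappa^v_s(\cdot|w_{\operatorname{an}(s)}):=
\begin{cases}
\delta_{y_s}&\text{if }s\in J,\\
\delta_{v_s}&\text{if $s\in K$ is active at $w$},\\
\kappa_s(\cdot|w_{\operatorname{an}(s)})&\text{otherwise.}
\end{cases}
$$
Then $p_v(w):=\prod_s\kappa^v_s(w_s|w_{\operatorname{an}(s)})$ is a mass function on $\mathcal X_T$. Define a positive linear map $\Phi:\mathcal L(\mathcal X_T)\to\mathcal L(\mathcal X_K)$ by $\Phi h(v):=p_v(h)$.

The marginal of $p_v$ on an ancestral set $A$ is the product of the factors with $s\in A$. It therefore depends on $v$ only through $v_{K\cap A}$. Moreover, if $B\subseteq\{X_{m(K)}=x\}$ depends only on $X_{n(K)}$, then all nodes in $K$ are active on $B$. So
$$
\Phi(\mathbb I_Bf)=\beta f\quad\text{for all }f\in\mathcal L(\mathcal X_K),\tag{$*$}
$$
where $\beta:=p_v(B)$ does not depend on $v$.

**Lemma 8.** *Let $L$ be a block disjoint from $J$, and suppose that $\underline P_N$ is separately coherent for all blocks $N\subseteq L$. If $h$ is strictly $L$-acceptable and $\kappa$ suits $h$, then $\mathbb I_x\Phi h$ is $(K\cap L)$-acceptable. In particular, $\underline P_K(\Phi h|x)\ge0$.*

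*Proof.* The last statement follows from the first by Lemma 6. We prove the first by induction on $|L|$.

Let $M:=K\cap L$. Since $L\cup n(L)$ is ancestral, $\Phi h$ depends only on $v_M$ and $u:=v_{K\cap n(L)}$. We also have
$$
m(M)\subseteq m(K)\cup(K\cap n(L))\subseteq n(M).
$$
So it suffices to fix $u$, put $\Lambda:=\underline P_M(\cdot|(x,u)_{m(M)})$, and show that $\Lambda(\Phi h(\cdot,u))\ge0$.

The marginal $\rho$ of $p_v$ on $\mathcal X_{n(L)}$ is determined by $u$, and
$$
\Phi h(\cdot,u)=\sum_{z:\rho(z)>0}\Phi(\mathbb I_zh)(\cdot,u).
$$
The term indexed by $z$ has norm at most $\rho(z)\|h\|$, so the series converges uniformly. As $\Lambda$ is super-additive and continuous for the supremum norm, it suffices to show that $\Lambda$ is non-negative on each term. Fix $z$ with $\rho(z)>0$ and $h(\cdot,z)\ne0$.

*Suppose that $L=\{s\}$.* The value $z$ determines whether $s$ is an active node of $K$. If it is not, then since $s\notin J$, the term is the constant $\rho(z)\kappa_s(h(\cdot,z)|z_{\operatorname{an}(s)})$. This is non-negative because $\kappa$ suits $h$.

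If it is, then $M=\{s\}$ and the term equals $\rho(z)h(\cdot,z)$. The parents of $s$ in $K$ are active too, so $z$ agrees with $u$ on them, as $\rho(z)>0$. On the other parents, $z$ agrees with $x$. Hence $\Lambda=\underline Q_s(\cdot|z_{m(s)})$, which is non-negative on $h(\cdot,z)$.

*Suppose that $|L|\ge2$.* By the induction hypothesis, $\mathbb I_x\Phi h^z_N$ is $(K\cap N)$-acceptable for every term in (6). So is its product with $\mathbb I_u$. This product equals $\mathbb I_{(x,u)}g$, where $g:=\Phi h^z_N(\cdot,u)\in\mathcal L(\mathcal X_M)$. Lemma 6, applied to $K\cap N\subseteq M$, gives $\Lambda(g)\ge0$. Applying $\Phi$ and then $\Lambda$ to (6) completes the proof. ∎

### A.3. Proof of Theorem 1

*Separate coherence.* We use induction on $|K|$. Consider a decomposition $f-\mu\ge\sum_Lg_L$ as in (5), and let $\varepsilon>0$. The gambles $\mathbb I_x[g_L+\varepsilon]$ are strictly acceptable, so Lemma 7 gives a selection that suits them all.

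Apply Lemma 8, projecting onto the empty set, with $J=m(K)$ and $y=x$. It gives a mass function $p$ concentrated on $\{X_{m(K)}=x\}$ with $p(g_L)\ge-\varepsilon$ for every $L$. Hence $\mu\le\sup f+|\mathcal K|\varepsilon$. It follows that $\underline P_K(f|x)\le\sup f$.

*Joint coherence.* T1 holds by definition, and T3 implies T2. Suppose that T3 fails. List the models in (3) as $\underline P_{L_j}(\cdot|X_{I_j})$, $j=1,\dots,r$. There is then a gamble $F$ as in (2) whose supremum is negative on $B=\{X_{I_k}=z\}$ and on every cell of every $f_j$. Outside these events $F=0$.

Write $K:=L_k$, $x:=z_{m(K)}$ and $f:=f_0(\cdot,z)-\underline P_K(f_0|z)$, so that $\underline P_K(f|x)=0$. Let $S_j$ be the union of the cells of $f_j$, and $S:=\bigcup_jS_j$. The event $S_j$ depends only on $X_{n(L_j)}$.

Let $\varepsilon_j$ equal $-\frac1{2r}\sup_CF$ on each cell $C$ of $f_j$, and zero elsewhere. The gamble
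$$
h_j:=f_j-\underline P_{L_j}(f_j|X_{I_j})+\varepsilon_j
$$
is strictly $L_j$-acceptable and vanishes outside $S_j$. Moreover,
$$
F':=\sum_jh_j-\mathbb I_Bf\le F/2.
$$
So $F'<0$ on $S$, and $F'\le-\delta\,\mathbb I_B$ for some $\delta>0$.

Choose a selection $\kappa$ that suits all $h_j$. For $w\in\mathcal X_T$, let
$$
Z(w):=\{s:\kappa_s(w_s|w_{\operatorname{an}(s)})=0\}.
$$
We use the following observation twice.

**(R)** For every $w$ and every ancestral set $A$, there is a $w'$ that agrees with $w$ on $A$ and has $Z(w')=Z(w)\cap A$.

To find $w'$, visit the nodes outside $A$ in topological order, choosing a state of positive mass each time.

Choose $b\in B$ for which $J:=Z(b)\cap n(K)$ has as few elements as possible. Then the set
$$
\Omega:=\{w:Z(w)\cap n(K)\subsetneq J\}
$$
is disjoint from $B$.

*Step 1: $\Omega$ is also disjoint from $S$.* Otherwise, choose $e\in S\cap\Omega$ with $|Z(e)|$ minimal. Let $p$ be the mass function of Section A.2 obtained by projecting onto the empty set and fixing the variables in $Z(e)$ at their values in $e$. Then $p(e)>0$, and $p(w)>0$ implies $Z(w)\subseteq Z(e)$. So $p$ is concentrated on $\Omega$, and $p(B)=0$.

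If $L_j\cap Z(e)=\emptyset$, then $p(h_j)\ge0$ by Lemma 8. If $L_j$ meets $Z(e)$, we claim that $p(S_j)=0$, so that $p(h_j)=0$. For suppose that $w\in S_j$ and $p(w)>0$. Then (R) with $A=n(L_j)$ gives $w'\in S_j$ with $Z(w')\subseteq Z(e)\setminus L_j$. This $w'$ lies in $S\cap\Omega$, contrary to the choice of $e$.

It follows that $p(F')\ge0$. This is impossible, since $F'\le0$, $F'(e)<0$ and $p(e)>0$.

*Step 2: projecting onto $K$.* Now use the map $\Phi$ for $K$, $x$, $J$ and $y=b_J$. The marginal of $p_v$ on $n(K)$ gives positive mass to $b_{n(K)}$, so $\beta=p_v(B)>0$.

If $L_j\cap J=\emptyset$, then $\underline P_K(\Phi h_j|x)\ge0$ by Lemma 8. Suppose that $L_j$ meets $J$. Any $w$ with $p_v(w)>0$ has $Z(w)\cap n(K)\subseteq J$. If such a $w$ belonged to $S_j$, then (R) with $A=n(L_j)$ would give $w'\in S_j$ with $Z(w')\cap n(K)\subseteq J\setminus L_j$. This contradicts Step 1, so $\Phi h_j=0$.

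Since $\sum_jh_j\le\mathbb I_B[f-\delta]$, we conclude from $(*)$ that
$$
0\le\underline P_K\Bigl(\sum_j\Phi h_j\,\Big|\,x\Bigr)\le\underline P_K\bigl(\beta[f-\delta]\,\big|\,x\bigr)=-\beta\delta<0.
$$
This contradiction proves T3.

*Minimality.* Let the models $\underline V_K$ satisfy T1–T3. They agree with the $\underline P_K$ on singletons. Suppose that $|K|\ge2$ and $\underline V_L\ge\underline P_L$ for all blocks $L\subsetneq K$, and consider a decomposition as in (5).

Put $I_L:=m(K)\cup(K\cap n(L))$. By (1), $\underline V_L(\cdot|X_{I_L})$ is one of the models in (3). The gamble $\mathbb I_xg_L$ lies in its domain, has non-negative conditional lower prevision, and has all its cells in $\{X_{m(K)}=x\}$. So (C) gives $\underline V_K(f|x)\ge\mu$, and hence $\underline V_K\ge\underline P_K$. ∎

### A.4. Proof of Proposition 2

Fix $s$ and $x_s$, and abbreviate $\underline P_{{\downarrow}S}(\cdot|x_s)$ to $\underline E_S$. Let $|S|\ge2$. A block $L\subsetneq{\downarrow}S$ either equals ${\downarrow}O$ for some $O\subsetneq S$, or lies inside ${\downarrow}c$ for some $c\in S$. In the second case, every $L$-acceptable gamble is ${\downarrow}c$-acceptable, by Lemma 6. So (5) becomes
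$$
\underline E_S(f)=\sup\Bigl\{\mu:\ f-\mu\ge\sum_{\emptyset\ne O\subsetneq S}g_O,\ \ \underline E_O(g_O(\cdot,z))\ge0\text{ for all }z\in\mathcal X_{{\downarrow}(S\setminus O)}\Bigr\}.\tag{7}
$$

Apply T3 to gambles that vanish outside $\{X_s=x_s\}$. It shows that the $\underline E_O$ are jointly coherent with the conditional models derived from them by irrelevance. By (C), each $\underline E_O$ with $O\subseteq S$ is a marginal of $\underline E_S$. So $\underline E_S$ is an independent product of the $\underline E_{\{c\}}$, $c\in S$.

Let $\underline W$ be any independent product of these marginals. We show that $\underline W\ge\underline E_O$ on $\mathcal L(\mathcal X_{{\downarrow}O})$ for all non-empty $O\subseteq S$, by induction on $|O|$. For singletons we have equality. For larger $O$, the terms of a decomposition (7) for $\underline E_O$ have non-negative conditional lower previsions under $\underline W$, so (C) gives $\underline W(f)\ge\mu$. This proves the first identity.

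For the second identity, fix $x\in\mathcal X_{m(s)}$ and let $\Lambda(f):=\underline Q_s(\underline P_{{\downarrow}C(s)}(f|X_s)|x)$. This is a coherent lower prevision. The usual decomposition for marginal extension [11, 15],
$$
f-\Lambda(f)=\bigl[f-\underline P_{{\downarrow}C(s)}(f|X_s)\bigr]+\bigl[\underline P_{{\downarrow}C(s)}(f|X_s)-\Lambda(f)\bigr],
$$
is allowed in (5). So $\underline P_{{\downarrow}s}(f|x)\ge\Lambda(f)$.

Conversely, a block $L\subsetneq{\downarrow}s$ is either $\{s\}$ or lies in ${\downarrow}C(s)$. In both cases $\Lambda(g_L)\ge0$ for the corresponding term in (5), in the second case by Lemma 6. Hence $\Lambda(f)\ge\mu$ for every $\mu$ allowed in (5).

The last statement is the case of a root with a single state whose children are leaves. ∎

### A.5. Proofs of Theorem 3 and Proposition 4

The next lemma adapts the classical example of two random integers, each of which is almost surely larger than the other when the other is given [6]; compare [12]. In our version one of the two models is anchored.

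**Lemma 9.** *Let $\underline Q$ be a coherent lower prevision on $\mathcal L(\mathcal X)$. Let $D\subseteq\mathcal X$ be infinite, with $\underline Q(D)=1$ and $c:=\sup\{\overline Q(A):A\subseteq D\text{ finite}\}<1$. Let $\mathcal Y$ be a set with $|\mathcal Y|\ge|D|$. Then there are an anchored $\underline Q'$ on $\mathcal L(\mathcal Y)$ and gambles $h_1,h_2$ on $\mathcal X\times\mathcal Y$ such that*
$$
\underline Q(h_1(\cdot,y))\ge0\quad\text{and}\quad\underline Q'(h_2(x,\cdot))\ge0\quad\text{for all $x$ and $y$,}
$$
*while $h_1+h_2$ depends only on $y$ and $\underline Q'(h_1+h_2)<0$.*

*Proof.* Identify the finite subsets of $D$ with the points of a proper subset $\mathcal Y_0$ of $\mathcal Y$, and choose $y_*\notin\mathcal Y_0$. Let
$$
\underline Q'(g):=\min\Bigl\{g(y_*),\ \sup_{A\in\mathcal Y_0}\ \inf_{A\subseteq A'\in\mathcal Y_0}g(A')\Bigr\}.
$$
This is coherent and is dominated by $\delta_{y_*}$. Let $h_1$ and $h_2$ vanish for $y\notin\mathcal Y_0$, and for $A\in\mathcal Y_0$ put
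$$
h_1(x,A):=c-1+\mathbb I_D(x)-\mathbb I_A(x),\qquad h_2(x,A):=\mathbb I_A(x)-\mathbb I_D(x).
$$
Then $\underline Q(h_1(\cdot,A))\ge c-\overline Q(A)\ge0$. For fixed $x$, $h_2(x,A)=0$ for all large enough $A$, so $\underline Q'(h_2(x,\cdot))=0$. Finally, $h_1+h_2=(c-1)\mathbb I_{\mathcal Y_0}$, whose lower prevision is $c-1$. ∎

*Proof of Theorem 3.* Theorem 1 shows that 2 implies 1. Conversely, let $s\notin U$ be critical, and let $t$ be incomparable with $s$ and have an infinite state space.

For all parent values, let the local model at $s$ be the lower limit along a sequence of distinct states. Lemma 9 applies with $D$ the set of these states, $c=0$ and $\mathcal Y=\mathcal X_t$. Use its model $\underline Q'$ at $t$, and vacuous models elsewhere. All local models except that at $s$ are anchored.

Fix an event $B=\{X_{m(t)}=x\}$. We have $m(t)\cup\{t\}\subseteq n(s)$ and $m(t)\cup\{s\}\subseteq n(t)$. If T1–T3 held, we could apply (C) to $\mathbb I_Bh_1$ and $\mathbb I_Bh_2$, with the models $\underline V_{\{s\}}(\cdot|X_{n(s)})$ and $\underline V_{\{t\}}(\cdot|X_{n(t)})$. This would give $\underline Q'(h_1+h_2)=\underline V_{\{t\}}(h_1+h_2|x)\ge0$, a contradiction.

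The last statement is the case $U=\emptyset$. ∎

*Proof of Proposition 4.* Proposition 2 shows that 1 implies 2. Lemma 9 with $D=\mathcal X$, together with (C), shows that 2 implies 3.

To derive 1 from 3 we use Shapley's greedy construction [14]. Choose a finite or infinite sequence of distinct points $x_n$ such that $\sup_n\overline Q(A_n)=1$, where $A_n:=\{x_1,\dots,x_n\}$. Then $p(x_n):=\overline Q(A_n)-\overline Q(A_{n-1})$ defines a mass function. For any event $D$ containing $x_n$, submodularity of $\overline Q$ gives
$$
p(x_n)\le\overline Q(D\cap A_n)-\overline Q(D\cap A_{n-1}).
$$
Summing over the $x_n\in D$ yields $p(D)\le\overline Q(D)$. So $p$ dominates the lower probability, and therefore its natural extension. ∎

### A.6. Proof of Theorem 5

*(a) The lower bound.* List the nodes $s_1,\dots,s_N$ in depth-first order from the root, always visiting the child that precedes $t$ last. For $f\in\mathcal L(\mathcal X_T)$, put $f_N:=f$, and obtain $f_{i-1}$ from $f_i$ by applying $\underline Q_{s_i}(\cdot|X_{m(s_i)})$ in the variable $X_{s_i}$, keeping the earlier variables fixed. Let $\underline W(f):=f_0$. Each $f_i-f_{i-1}$ is $\{s_i\}$-acceptable, so Lemma 6 and super-additivity give $\underline P\ge\underline W$.

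Let $c\not\sqsubseteq t$, and let $g$ depend only on variables listed before $c$. By homogeneity and induction from the leaves, eliminating the variables in ${\downarrow}c$ turns $g\prod_{u\in{\downarrow}c}g_u$ into
$$
\max\{g,0\}\,\underline\pi_c+\min\{g,0\}\,\overline\pi_c .
$$
All factors of $\phi$ listed before $t$ are non-negative. Eliminating variables in reverse order therefore produces $\psi_t$, then $\pi_t$, then $\psi_{m(t)}$, and so on, each multiplied by the factors not yet used. Hence $\underline W(\phi)=\pi_\square$.

*The upper bound.* For a selection $\kappa$, let $p_\kappa$ be the product of its mass functions. We claim the following.

**(S)** If $\underline P(h)>0$ and $\varepsilon>0$, then some selection $\kappa$ suits the strictly $T$-acceptable gamble $h$ and has $|p_\kappa(\phi)-\pi_\square|\le\varepsilon$.

Apply Lemma 7 with $\eta\le1$, taking $\gamma_{s,a}:=\psi_s$ for $s\sqsubseteq t$. For any other $s$, let $r$ be its last ancestor that precedes $t$, and take
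$$
\gamma_{s,a}:=\begin{cases}g_s\prod_{c\in C(s)}\underline\pi_c&\text{if }\alpha_r(a_r)\ge0,\\[2pt]-g_s\prod_{c\in C(s)}\overline\pi_c&\text{otherwise.}\end{cases}
$$
Define $e_s(a):=\sum_{x_s}\kappa_s(x_s|a)\,g_s(x_s)\prod_{c\in C(s)}e_c(a,x_s)$, so that $e_\square=p_\kappa(\phi)$. By induction from the leaves, $e_s$ differs by at most a constant times $\eta$ from $\pi_s$, $\underline\pi_s$ or $\overline\pi_s$ in the three respective cases. The constant depends only on the tree and the norms $\|g_u\|$. Taking $\eta$ small proves (S).

Now let $\mu<\underline P(\phi)$, and apply (S) to $h=\phi-\mu$. Lemma 8, with $K=J=\emptyset$ and $L=T$, gives $\mu\le p_\kappa(\phi)\le\pi_\square+\varepsilon$. So $\underline P(\phi)=\underline W(\phi)=\pi_\square$.

*(b)* We first show that every term $G:=f_j-\underline V_j(f_j|X_{I_j})$ that can occur in (2) has $\underline P(G)\ge0$. For the models in (3), this follows from Lemma 6.

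For a regular extension conditional on $X_E$, we have $\underline P(\mathbb I_{x_E}G)\ge0$ for every $x_E$. If $\mathcal X_E$ is finite, super-additivity gives $\underline P(G)\ge0$.

In the other case, let $t$ be the single target node. Each $\mathbb I_{x_E}G$ has the product form of part (a), so $\underline W(\mathbb I_{x_E}G)\ge0$, where $\underline W$ depends only on $t$. Since all local models are discretely generated, so is $\underline W$: given a gamble, choose a nearly optimal dominating mass function at each elimination step and for each value of the earlier variables. Every mass function $p$ dominating $\underline W$ has $p(G)=\sum_{x_E}p(\mathbb I_{x_E}G)\ge0$. Hence $\underline P(G)\ge\underline W(G)\ge0$.

Now suppose that joint coherence fails. Write the offending gamble (2) as $F=H-\mathbb I_Bf$, where $f:=f_0(\cdot,z)-\underline V_k(f_0|z)$. We have just seen that $\underline P(H)\ge0$. Also $F\le-\delta\,\mathbb I_B$ for some $\delta>0$, so
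$$
\underline P(\mathbb I_B[f-\delta])\ge0.
$$
If $\underline V_k$ is a regular extension, this contradicts its definition. So $\underline V_k$ is one of the models $\underline P_K(\cdot|X_I)$, and $\underline P_K(f|x)=0$ for $x:=z_{m(K)}$.

Suppose that $\overline P(B)>0$, and let $\varepsilon>0$. Apply (S) and part (a) with $h=\mathbb I_B[f-\delta]+\varepsilon$, $\phi=-\mathbb I_B$ and $t=\square$. This gives a selection that suits $h$ and has $p_\kappa(B)\ge\overline P(B)-\varepsilon$. Lemma 8 with $J=\emptyset$ and $L=T$, together with $(*)$, yields
$$
0\le\underline P_K(\Phi h|x)=\varepsilon-\delta\,p_\kappa(B).
$$
This is false for small $\varepsilon$.

Finally, suppose that $\overline P(B)=0$. By Theorem 1, some $f_j$ belonging to a regular extension is non-zero. It has a cell $B'$, with $\overline P(B')>0$ and $\sup_{B'}F=-\delta'<0$. Then $H\le\|f\|\,\mathbb I_B-\delta'\,\mathbb I_{B'}$, and so
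$$
\underline P(H)\le\|f\|\,\overline P(B)-\delta'\,\overline P(B')<0,
$$
which contradicts $\underline P(H)\ge0$. ∎
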